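\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Av}{\mathsf{R}}
\newcommand{\Sh}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Near-Optimality of Discretization among Semidefinite Relaxations of Semi-Infinite Programs with Large Matrix Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether convex relaxations can bound nonconvex semi-infinite programs (SIPs) much more cheaply than discretization does. We allow arbitrary branching on boxes. On each box, the semi-infinite constraint may be replaced by any linear, second-order cone or semidefinite relaxation, with auxiliary variables and tailored to the objective. Size is the total number of entries in the semidefinite blocks. For every $d_y\ge10$ we give an explicit SIP for which a lower bound of accuracy $\eps$ requires size $\Omega(\eps^{-(d_y-9)/2})$, while a uniform grid has size $O(\eps^{-d_y/2})$. Its constraint is a linear matrix inequality of order $d_y^2$ that depends quadratically on an index in $[-1,1]^{d_y}$. For robust matrix inequalities of order $d_y^3$ with affine ellipsoidal uncertainty and $d_y\ge11$, the two exponents are $(d_y-10)/2$ and $(d_y-1)/2$. In both cases, optimal placement of points, lifting and branching together lower the exponent of the grid by at most $9/2$. A single nonconvex generalized discretization cut is exact on the same instances.
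\end{abstract}

\section{Introduction}

A semi-infinite program (SIP) imposes on finitely many variables one constraint for each element of an infinite index set. Robust optimization and controller design are standard sources of such problems~\cite{BN98,SH}. We study the cost of certifying lower bounds for
\begin{equation}\label{sip}\tag{SIP}
v^*:=\min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x,y)\le0,\ \ \forall y\in Y,
\end{equation}
where $X\subset\R^{d_x}$ and $Y\subset\R^{d_y}$ are compact, $f$ and $g$ are continuous, and $f$ may be nonconvex. The usual certificate is a finite set $Y_d\subset Y$ together with the global optimal value of
\begin{equation}\label{lbp}\tag{LBP}
\min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x,y)\le0,\ \ \forall y\in Y_d .
\end{equation}

The set $Y_d$ can be a grid~\cite{Still}, or it can collect the most violated constraints at successive iterates~\cite{BF}. Turan, J\"aschke and Kannan~\cite{TJK} instead choose it to maximize the bound. They also optimize \emph{generalized} cuts $g(x,\proj_Y(Ax+b))\le0$, which were introduced by Djelassi~\cite{Djelassi}. Such cuts can be nonconvex even when every $g(\cdot,y)$ is convex, and the resulting problems were often hard for the global solver in~\cite{TJK}. The following example shows both the limits of optimal placement and the promise of generalized cuts.

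\begin{example}[{\cite[Example~2]{TJK}, based on~\cite{Hijazi}}]\label{ex:ball}
Let $X=[-1,1]^{d_x}$, $Y=\{y:\norm y^2=d_x-1\}$, $f(x)=-\norm x^2$ and $g(x,y)=(x-y)^\top y$. Every discretization with a bound above $v^*-\frac12$ has exponentially many points in $d_x$, whereas one generalized cut is exact. However, the constraint describes a ball, so one second-order cone constraint is exact too. Even $O(d_x\log(1/\eps))$ linear inequalities with auxiliary variables describe it to relative accuracy $\eps$~\cite{BN01}.
\end{example}

Example~\ref{ex:ball} leaves open whether discretization is expensive only because it is a poor way to build convex relaxations. If so, a better conic formulation could match generalized cuts without adding nonconvexity.

We show that this is impossible for robust linear matrix inequalities with enough parameters and large enough matrices. On two explicit families of instances, no combination of semidefinite relaxations and box branching improves the exponent of a uniform grid by more than $9/2$, although that exponent grows like $d_y/2$ (Theorem~\ref{thm:main}). One generalized cut is exact on these instances. Throughout, the instance is fixed and the tolerance tends to zero.

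Section~\ref{sec:methods} defines the class of methods, states the main theorem and reduces it to a bound on semidefinite factorizations. Section~\ref{sec:fact} proves that bound. Section~\ref{sec:gen} treats inner approximations and smaller matrices, and Section~\ref{sec:future} lists open questions. The appendix collects standard tools and the remaining proofs.

\paragraph*{Notation}
We write $\norm\cdot$ for the Euclidean norm of a vector, $\norm\cdot_F$ for the Frobenius norm, and $\ip UV=\tr(U^\top V)$ for matrices. For matrix-valued functions, $\ip UV=\int\tr(U^\top V)$ and $\norm V^2=\ip VV$. PSD means symmetric positive semidefinite. A \emph{biquadratic form} on $\R^3\times\R^p$ is a polynomial that is homogeneous of degree two in each argument. The sums of squares of bilinear forms make up a closed convex cone, denoted by $\Sigma$ for every $p$. Constants $C$ may change from line to line and may depend on the dimensions, but not on $\eps$.

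\section{Semidefinite lower bounding methods}\label{sec:methods}

We enlarge~\eqref{lbp} in two ways: the relaxation may be any projection of a linear matrix inequality, and it may change from one branch-and-bound node to another.

\begin{definition}
A \emph{semidefinite description} of a set $D$ has the form
\[
D=\{x:\ \exists\zeta\text{ with }W(x,\zeta)\succeq0,\ E(x,\zeta)=0\},
\]
where $W$ and $E$ are affine and $W$ is block diagonal with blocks of orders $N_1,\dots,N_p$. Its \emph{size} is $\sum_iN_i^2$.
\end{definition}

Auxiliary variables and equations are free of charge. A linear inequality has size one, and a second-order cone in $\R^q$ has a description of size $O(q)$.

\begin{definition}\label{def:cert}
Let $X$ be a box. A \emph{semidefinite certificate} for~\eqref{sip} consists of closed full-dimensional boxes $X_1,\dots,X_J$ with disjoint interiors and union $X$, and of semidefinite descriptions of sets $D_j$ that contain all feasible points in $X_j$. Its bound and its size are
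\[
LBD:=\min_j\ \inf\{f(x):x\in X_j\cap D_j\},\qquad \sum_j\bigl(1+\operatorname{size}(D_j)\bigr).
\]
Let $S(\eps)$ be the least size of a certificate with $LBD\ge v^*-\eps$.
\end{definition}

The certificate may depend on $f$ and $\eps$, as the bounding-focused discretizations of~\cite{TJK} do. We charge nothing for finding it or for solving its nonconvex node problems. As in~\eqref{lbp}, only the constraint is relaxed. Formulations in which the objective and the constraint share auxiliary variables are not covered.

\begin{example}[Robust matrix inequalities]\label{ex:lmi}
Let $M_c(y)$ be a general symmetric $r\times r$ matrix polynomial with coefficient vector $c$. We consider two instances.
\begin{itemize}
\item \texttt{BOX}: $Y=[-1,1]^{d_y}$ and $M_c$ has degree at most two. Put $m:=d_y$.
\item \texttt{BALL}: $Y$ is the Euclidean unit ball and $M_c$ is affine. Put $m:=d_y-1$.
\end{itemize}
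In both, $x=(c,w,u)\in X=[-1,1]^{d_x}$ with $w\in\R^{d_y}$ and $u\in\R^r$, and
\[
f(x)=u^\top M_c(\proj_Y(w))\,u,\qquad g(x,y)=-\lambda_{\min}(M_c(y)).
\]
Each $g(\cdot,y)$ is convex. We have $v^*=0$, because $f\ge0$ at feasible points and $c=0$ is feasible. The single generalized cut $g(x,\proj_Y(w))\le0$ implies $f(x)\ge0$ and is therefore exact. An ordinary discretization is a certificate of size $1+r^2|Y_d|$.
\end{example}

The constraint of \texttt{BALL} is the robust semidefinite constraint of Ben-Tal and Nemirovski~\cite{BN98}. Scherer and Hol~\cite{SH} approximate such constraints by matrix sums of squares, and Fang and Fawzi~\cite{FF} show that on the sphere the error decays quadratically in the degree. On the negative side, Scheiderer~\cite{Scheiderer} shows that cones of nonnegative forms in general have no \emph{exact} semidefinite description, and Fawzi~\cite{Fawzi} shows this for separable states. These results give no rate in $\eps$. Lee, Raghavendra and Steurer~\cite{LRS} prove size bounds as the \emph{dimension} grows, as do the recent papers~\cite{GHR,BI}. The argument in~\cite{BI} shares a theme with ours: averaging brings a PSD-valued function close to the square of a smoother function. There the averaging is noise on the Boolean cube. Here it runs along the zero sets of the constraint functions.

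\subsection{Limits on the rate of convergence}

Our main result determines the exponent of $S(\eps)$ up to an absolute additive constant.

\begin{theorem}\label{thm:main}
Consider \texttt{BOX} with $r\ge d_y^2$ or \texttt{BALL} with $r\ge d_y^3$, and suppose $m\ge10$. There is a constant $C$, depending only on $d_y$ and $r$, such that
\[
C^{-1}\eps^{-(m-9)/2}\ \le\ S(\eps)\ \le\ C\eps^{-m/2},\qquad\forall\eps\in(0,1].
\]
The upper bound is attained by~\eqref{lbp} with a uniform grid or net, without branching.
\end{theorem}

The upper bound is the familiar second-order estimate for grids~\cite{Still}; we verify it in Appendix~\ref{app:upper}. The lower bound uses the biquadratic form
\[
F(z,z'):=\sum_{i=1}^3\bigl(z_i^2z_i'^2+2z_i^2z_{i+1}'^2-2z_iz_{i+1}z_i'z_{i+1}'\bigr)\qquad(\text{indices modulo }3).
\]
Choi~\cite{Choi} proved that $F\ge0$ on $\R^3\times\R^3$ and that $F\notin\Sigma$. We move the zero set of $F$ through a large family of positions. For integers $n,n'\ge2$, put $T:=n+n'+2$ and
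\begin{align*}
\alpha=(A,b,A',b')&\in\mathcal A:=[-1,1]^{3\times n}\times[-1,1]^3\times[-1,1]^{3\times n'}\times[-1,1]^3,\\
\beta=(s,t,s',t')&\in\mathcal B:=[-1,1]^n\times[-T,T]^3\times[-1,1]^{n'}\times[-T,T]^3,\\
K(\alpha,\beta)&:=F(t-As-b,\ t'-A's'-b').
\end{align*}
We give $\mathcal A$ and $\mathcal B$ their uniform probability measures.

\begin{theorem}\label{thm:core}
Define $\theta$ by $\frac1\theta=\frac1{n-1}+\frac1{n'-1}$, and suppose $\theta>4$. There are $\eta,\eps_0,C>0$, depending only on $n$ and $n'$, with the following property. Let $0<\eps\le\eps_0$, and let $P$ on $\mathcal A$ and $Q$ on $\mathcal B$ be bounded Borel PSD-valued functions, of any common order, with
\begin{equation}\label{eq:fact}
K(\alpha,\beta)\le\ip{P(\alpha)}{Q(\beta)}\le(1+\eta)K(\alpha,\beta)+\eps,\qquad\forall\alpha,\beta.
\end{equation}
Then $\norm P\,\norm Q\ge C^{-1}\eps^{1-\theta/4}$.
\end{theorem}

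\subsection{From certificates to factorizations}

Two lemmas, proved in Appendix~\ref{app:proofs}, connect the theorems. The first extends the factorization theorem of Yannakakis~\cite{Yan} and of Gouveia, Parrilo and Thomas~\cite{GPT} to certificates with branching. Write $\omega=(w,u)$, and note that feasibility in Example~\ref{ex:lmi} depends only on $c$.

\begin{lemma}\label{lem:fact}
Fix $\eta>0$. Suppose \texttt{BOX} or \texttt{BALL} has a certificate of size $S$ with $LBD\ge-\eps$, where $\eps>0$. Then there are bounded, Borel, uniformly positive definite, block diagonal functions $P(c)$ and $Q(\omega)$, with common block orders $N_i$, such that $\sum_iN_i^2\le C_\eta S$ and
\[
f(c,\omega)\le\ip{P(c)}{Q(\omega)}\le(1+\eta)f(c,\omega)+3\eps\qquad\text{for all feasible }(c,\omega).
\]
\end{lemma}

The second is an $L^2$ variant of the rescaling theorem of Bri\"et, Dadush and Pokutta~\cite{BDP}.

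\begin{lemma}\label{lem:bal}
Let $P$ and $Q$ be bounded, measurable, uniformly positive definite functions of order $N$ on two probability spaces, and let $k(\alpha,\beta)=\ip{P(\alpha)}{Q(\beta)}$. There is a matrix $G\succ0$ with
$\norm{GPG}^2=\norm{G^{-1}QG^{-1}}^2\le N\norm k_{L^2}$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take $n=m-3$ and $n'=m^2-4$. Since $n'-1\ge(n-1)(n-2)$, we have $\theta\ge n-2=m-5>4$. We first construct continuous maps $c(\alpha)$ and $\omega(\beta)$ and a constant $\kappa>0$ such that
\begin{equation}\label{eq:embed}
(c(\alpha),\omega(\beta))\text{ is feasible},\qquad f(c(\alpha),\omega(\beta))=\kappa K(\alpha,\beta).
\end{equation}

Put $w=(s,t)/T\in[-1,1]^m$ and $u=(s',t',1)/T\in[-1,1]^{n'+4}$. Then $t-As-b$ is affine in $w$, and $t'-A's'-b'$ is linear in $u$. Hence $K(\alpha,\beta)=u^\top M^\alpha(w)u$, where $M^\alpha$ is a quadratic matrix polynomial of order $m^2$ that is PSD on all of $\R^m$. Its coefficients are continuous in $\alpha$. Scaling them into $[-1,1]$ by a constant and padding with zeros gives~\eqref{eq:embed} for \texttt{BOX}.

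For \texttt{BALL}, write $M^\alpha(w)=\sum_{i,l=0}^mw_iw_lM_{il}$, with $w_0=1$ and $M_{il}=M_{li}$ symmetric. Let $\mathbf M=[M_{il}]$, and let $\rho$ bound its spectral norm for all $\alpha$. For $U=(u_0,\dots,u_m)$, put $J_wU=(w_iu_0)_{i=0}^m$ and $e=U-J_wU$. Define a symmetric matrix $H(w)$ by
\[
U^\top H(w)U:=2U^\top\mathbf MJ_wU-U^\top\mathbf MU+\rho\norm e^2
=u_0^\top M^\alpha(w)u_0+e^\top(\rho I-\mathbf M)e .
\]
The second expression shows that $H(w)\succeq0$. The first shows that $H(w)=H_0+\sum_{i=1}^m w_iH_i+\norm w^2H_\infty$. Therefore $H(w)=(1+\norm w^2)\widehat M(y(w))$, where
\[
y(w)=\frac{(2w,\,1-\norm w^2)}{1+\norm w^2},\qquad
2\widehat M(y)=H_0+H_\infty+\sum_{i=1}^my_iH_i+y_{m+1}(H_0-H_\infty).
\]
The points $y(w)$, $w\in\R^m$, are dense in the unit sphere, so the affine function $\widehat M$ is PSD on the ball. Its order is $m^2(m+1)\le d_y^3$. For $w$ and $u$ as above, the vector $U=\bigl(\frac{1+\norm w^2}{m+1}\bigr)^{1/2}(w_iu)_{i=0}^m$ has entries in $[-1,1]$ and satisfies $U^\top\widehat M(y(w))U=K(\alpha,\beta)/(m+1)$. Scaling and padding give~\eqref{eq:embed} with $\omega=(y(w),U)$.

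Now take a certificate of size $S$ with $LBD\ge-\eps$. Apply Lemma~\ref{lem:fact} with the $\eta$ of Theorem~\ref{thm:core}, substitute~\eqref{eq:embed}, and divide $P$ by $\kappa$. This gives~\eqref{eq:fact} with $3\eps/\kappa$ in place of $\eps$. Let $k_i\ge0$ be the contribution of block $i$ to $\ip{P(\alpha)}{Q(\beta)}$, so that $\sum_ik_i\le C$. Rescaling each block by Lemma~\ref{lem:bal} preserves $k_i$ and gives
\[
\norm P\,\norm Q\le\sum_iN_i\norm{k_i}_{L^2}\le\Bigl(\sum_iN_i^2\Bigr)^{1/2}\Bigl\lVert\sum_ik_i\Bigr\rVert_{L^2}\le C\sqrt S .
\]
Theorem~\ref{thm:core} yields $S\ge C^{-1}\eps^{-(\theta-4)/2}\ge C^{-1}\eps^{-(m-9)/2}$ whenever $3\eps/\kappa\le\eps_0$. For the remaining $\eps$, use $S\ge1$ and enlarge $C$.
\end{proof}

\section{Norm bounds for semidefinite factorizations}\label{sec:fact}

If $K$ were a sum of squares of smooth functions, a Taylor expansion would put $F$ in $\Sigma$. This is the obstruction used in~\cite{Scheiderer,Fawzi}. The factors in~\eqref{eq:fact} need not be smooth at any useful scale, so we gain regularity by averaging over one coordinate of $s$ or $s'$ at a time. After each average we take a square root. The squared increments of this root at scale $\delta$ form new PSD-valued functions, whose norms are smaller by a factor $\delta^{1/2}$. We treat these by induction, and show that what remains is a sum of squares.

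\subsection{Averaging operators}

Let $A_i$ and $A_i'$ denote the columns of $A$ and $A'$. A function of \emph{level} $(j,j')$ is a matrix-valued function of
\[
(A_1,\dots,A_j,\ s_{j+1},\dots,s_n,\ t;\quad A'_1,\dots,A'_{j'},\ s'_{j'+1},\dots,s'_{n'},\ t').
\]
Here $(t,t')$ ranges over all of $\R^6$, with Lebesgue measure scaled so that $[-1,1]^6$ has measure one. The other variables carry uniform probability measures. After extension by zero, $Q$ has level $(0,0)$, and $P$ has level $(n,n')$ with $(b,b')$ in the role of $(t,t')$. The change of measure multiplies $\norm Q$ by the constant $T^3$, which is immaterial.

For square-integrable $V$ of level $(j,j')$ with $j<n$, define a function of level $(j+1,j')$ by
\[
(\Av V)(\dots,A_{j+1},\dots,t;\dots):=\frac12\int_{-1}^1V(\dots,s_{j+1},\dots,t+A_{j+1}s_{j+1};\dots)\,ds_{j+1}.
\]
Define $\Av'$ in the same way in the primed variables. These operators are contractions and preserve PSD values. They commute with each other and with translations in $(t,t')$.

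The next lemma is a form of the classical smoothing property of the Radon transform. The first part of the lemma after it is of Powers--St{\o}rmer type~\cite{PS}. Both are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:smooth}
Let $\Sh$ be translation of $t$ by $\tau\in\R^3$, and let $V$ have level $(j,j')$. For integers $q\ge1$ and $0\le i\le\min\{2q,n-j\}$,
\[
\norm{(\Sh-I)^q\,\Av^iV}\le C_q\norm\tau^{i/2}\norm V .
\]
The same holds for $\Av'$ and translations of $t'$.
\end{lemma}

\begin{lemma}\label{lem:root}
(a) For PSD matrices $U,V$ we have $\norm{(U^{1/2}-V^{1/2})^2}_F\le\norm{U-V}_F$.
(b) For matrix-valued functions $B_1,B_2$ of the same shape, $\norm{B_1B_2^\top}^2\le\norm{B_1B_1^\top}\,\norm{B_2B_2^\top}$.
\end{lemma}

\subsection{A criterion for sums of squares}

The following lemma provides the induction step. It says that the leading term of a squared norm lies in $\Sigma$ as soon as this is true for all increments.

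\begin{lemma}\label{lem:cov}
Let $\varphi$ map $\Z^3\times\R^p$ to a real Hilbert space, linearly in its second argument. Suppose that for all $h\in\Z^3$ and $\xi\in\R^p$ the function
\[
z\mapsto\ip{\varphi(z+h,\xi)}{\varphi(z,\xi)}
\]
is a polynomial of degree at most two. Let the biquadratic form $\ell_h(z,\xi)$ be its part of degree two. If $\ell_0-\ell_h\in\Sigma$ for every $h$, then $\ell_0\in\Sigma$.
\end{lemma}

\begin{proof}
For $L\in\mathbb N$, let $\mathbb E$ denote the average over independent uniform $a,\tilde a\in\{0,\dots,L-1\}^3$. Put
\[
\varphi_L(z,\xi):=L^{-1}\,\mathbb E\,\varphi(Lz+a,\xi).
\]
Then $\ip{\varphi_L(z+h,\xi)}{\varphi_L(z,\xi)}$ is a polynomial in $z$ of degree at most two, with quadratic part $\ell^L_h:=\mathbb E\,\ell_{Lh+a-\tilde a}$.

Fix $z\in\Z^3$ and $\xi$. Since
\[
\ell_{h-\tilde h}(z,\xi)=\lim_{q\to\infty}q^{-2}\ip{\varphi(qz+h,\xi)}{\varphi(qz+\tilde h,\xi)},
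\]
the function $h\mapsto\ell_h(z,\xi)$ is positive definite on $\Z^3$. By Herglotz's theorem it equals $\int e^{\mathrm ih\cdot\lambda}d\mu(\lambda)$ for a finite positive measure $\mu$ on the torus. Dominated convergence gives
\[
\ell_h^L(z,\xi)=\int e^{\mathrm iLh\cdot\lambda}\,\bigl|\mathbb E\,e^{\mathrm ia\cdot\lambda}\bigr|^2d\mu(\lambda)\longrightarrow\mu(\{0\})\qquad(L\to\infty).
\]
Thus the forms $\ell_h^L$ converge to a biquadratic form $\bar\ell$ that does not depend on $h$. By assumption $\ell_0-\ell_0^L=\mathbb E(\ell_0-\ell_{a-\tilde a})\in\Sigma$, so $\ell_0-\bar\ell\in\Sigma$. It remains to show that $\bar\ell\in\Sigma$.

We have $\norm{\varphi_L(z,\xi)}\le C(1+\norm z)\norm\xi$ uniformly in $L$. Along a subsequence, the inner products of the vectors $\varphi_L(z,\xi)$ therefore converge to those of a map $\psi(z,\xi)$ that is linear in $\xi$ (Appendix~\ref{app:review}). For each $h$, the function $\ip{\psi(z+h,\xi)}{\psi(z,\xi)}$ is a polynomial in $z$ of degree at most two with quadratic part $\bar\ell$.

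It follows that $\norm{\psi(z+h,\xi)-\psi(z,\xi)}^2$ is affine in $z$. It is nonnegative on $\Z^3$, so it is a constant $d(h,\xi)$. Taking $z=0$ shows that $L^{-2}d(Lh,\xi)\to\bar\ell(h,\xi)$. By polarization, for $z\in\R^3$,
\[
\Bigl\lVert\sum_{i=1}^3z_i\,\frac{\psi(Le_i,\xi)-\psi(0,\xi)}L\Bigr\rVert^2
=\sum_{i,l}z_iz_l\,\frac{d(Le_i,\xi)+d(Le_l,\xi)-d(Le_i-Le_l,\xi)}{2L^2}\longrightarrow\bar\ell(z,\xi).
\]
The left side is the squared norm of a bilinear map, so it lies in $\Sigma$. Since $\Sigma$ is closed, $\bar\ell\in\Sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}

Since $\Sigma$ is closed and $F\notin\Sigma$, we can fix $\eta>0$ so that no biquadratic form between $F$ and $(1+\eta)F$ lies in $\Sigma$. Suppose the theorem fails for this $\eta$. Then there are sequences $\eps_\nu\to0$, $P_\nu$ and $Q_\nu$ that satisfy~\eqref{eq:fact} and $\norm{P_\nu}\norm{Q_\nu}\eps_\nu^{\theta/4-1}\to0$. The matrix order may depend on $\nu$. We drop the index $\nu$. Choose a sequence $\sigma\to0$ such that $\sigma/\eps\to\infty$ slowly enough that
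\begin{equation}\label{eq:sigma}
\norm P\,\norm Q\,\sigma^{\theta/4-1}\to0 .
\end{equation}
Define scales $\delta,\delta'\to0$ by
\begin{equation}\label{eq:scales}
\delta^{(n-1)/2}=(\delta')^{(n'-1)/2}=\sigma^{\theta/4},\qquad\text{so that}\quad(\delta\delta')^2=\sigma .
\end{equation}
For $z,z'\in\Z^3$, let $\Sh_{z,z'}$ replace the argument $(t,t')$ by $(t+\delta z,t'+\delta'z')$. Fix a free ultrafilter $\mathcal U$ on the indices $\nu$. For a sequence $V$ of square-integrable functions of level $(j,j')$, of the same order as $P$, define
\[
[V]:=\sigma^{-1}\norm P\,\norm V,\qquad
k_V(z,z'):=\lim_{\mathcal U}\ \sigma^{-1}\ip{P}{\Sh_{z,z'}\Av^{n-j}(\Av')^{n'-j'}V}\in[-\infty,\infty].
\]
We also use $[\,\cdot\,]$ for block matrices of such functions. These limits have three properties.
\begin{enumerate}
\item[(P1)] Where finite, $k_V$ is linear in $V$. Also $k_{\Av V}=k_{\Av'V}=k_V$ and $k_{\Sh_{h,h'}V}(z,z')=k_V(z+h,z'+h')$. If $[V]\to0$, then $k_V=0$.
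\item[(P2)] Let $B_i$ be sequences of a common level and shape with $k_{B_iB_i^\top}(z,z')<\infty$. Then the matrix with entries $k_{B_iB_l^\top}(z,z')$ is finite and PSD. Indeed, $P\succeq0$ and the averages have nonnegative weights, so it is a limit of PSD matrices whose diagonal entries have finite limits.
\item[(P3)] If $[V]\delta^{(n-j)/2}\to0$ and $k_V(\cdot,z')$ is finite, then $k_V(\cdot,z')$ is a polynomial. Indeed, by Lemma~\ref{lem:smooth} its differences of order $n$ in each coordinate vanish. The same holds in $z'$ if $[V](\delta')^{(n'-j')/2}\to0$. If both conditions hold and $k_V$ is finite, it is a polynomial in $(z,z')$.
\end{enumerate}

We run two nested inductions. The inner one uses only $\Av'$ and handles several functions at once.

\begin{lemma}\label{lem:inner}
Let $\mathbf V=[V_{il}]_{i,l=1}^p$ be a PSD-valued sequence of level $(j,j')$ with $j'\le n'-1$, whose blocks have the order of $P$. Put $V(\xi)=\sum_{i,l}\xi_i\xi_lV_{il}$. Suppose
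\[
[\mathbf V]\,(\delta')^{(n'-j'-1)/2}\to0,\qquad k_{V(\xi)}(0,z')\le C\norm\xi^2(1+\norm{z'}^2).
\]
Then $k_{V(\xi)}(0,z')$ is a polynomial in $z'$ of degree at most two. Its quadratic part, as a form in $(z',\xi)$, lies in $\Sigma$.
\end{lemma}

\begin{proof}
We use downward induction on $j'$. For $j'=n'-1$ we have $[\mathbf V]\to0$, so $k_{V(\xi)}=0$.

Let $j'<n'-1$. Put $\mathbf B=(\Av'\mathbf V)^{1/2}$, with block rows $B_i$, and $B(\xi)=\sum_i\xi_iB_i$. Then $B(\xi)B(\xi)^\top=\Av'V(\xi)$. By (P1) and (P2), there is a Hilbert space valued map $\varphi$, linear in $\xi$, with
\[
\ip{\varphi(z',\xi)}{\varphi(\tilde z',\tilde\xi)}=k_{(\Sh_{0,z'}B(\xi))(\Sh_{0,\tilde z'}B(\tilde\xi))^\top}(0,0),\qquad
\norm{\varphi(z',\xi)}^2=k_{V(\xi)}(0,z').
\]
Fix $h\in\Z^3$ and $\xi$, and let $U=(\Sh_{0,h}B(\xi))B(\xi)^\top$. It has level $(j,j'+1)$, and $\norm U\le\norm\xi^2\norm{\mathbf V}$ by Lemma~\ref{lem:root}(b). By (P3),
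\[
\ip{\varphi(z'+h,\xi)}{\varphi(z',\xi)}=k_U(0,z')
\]
is a polynomial in $z'$. The growth assumption and the Cauchy--Schwarz inequality bound its degree by two. Let $\ell_h$ be its quadratic part.

Next consider $\mathbf V^h:=(\Sh_{0,h}\mathbf B-\mathbf B)^2$, which is PSD-valued of level $(j,j'+1)$. Lemmas~\ref{lem:root}(a) and~\ref{lem:smooth} give
\[
\norm{\mathbf V^h}\le\norm{(\Sh_{0,h}-I)\Av'\mathbf V}\le C_h(\delta')^{1/2}\norm{\mathbf V}.
\]
Moreover, $k_{V^h(\xi)}(0,z')=\norm{\varphi(z'+h,\xi)-\varphi(z',\xi)}^2$. This has the required growth, and its quadratic part is $2(\ell_0-\ell_h)$. The induction hypothesis applies to $\mathbf V^h$ and gives $\ell_0-\ell_h\in\Sigma$. Lemma~\ref{lem:cov} gives $\ell_0\in\Sigma$.
\end{proof}

The outer induction uses only $\Av$. It calls Lemma~\ref{lem:inner} afresh at every step, so the primed coordinates are never used up. This allows $\delta'$ to be much larger than $\delta$, and hence $\delta$ to be close to the grid spacing $\sqrt\eps$.

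\begin{lemma}\label{lem:outer}
Let $V$ be a PSD-valued sequence of level $(j,0)$ with $j\le n-1$. Suppose
\[
[V]\,\delta^{(n-j-1)/2}\to0,\qquad k_V(z,z')\le C(1+\norm z^2)(1+\norm{z'}^2).
\]
Then $k_V$ is a polynomial of degree at most two in each of $z$ and $z'$, and its biquadratic part lies in $\Sigma$.
\end{lemma}

\begin{proof}
We use downward induction on $j$. For $j=n-1$ we have $k_V=0$. Let $j<n-1$. By~\eqref{eq:scales}, the first assumption implies
\begin{equation}\label{eq:primed}
[V]\,(\delta')^{(n'-1)/2}\to0 .
\end{equation}
Put $B_z=\Sh_{z,0}(\Av V)^{1/2}$, which has level $(j+1,0)$, and
\[
\gamma(z,\tilde z;z'):=k_{B_zB_{\tilde z}}(0,z').
\]
By (P1) and (P2), $\gamma(\cdot,\cdot;z')$ is a PSD kernel with diagonal $k_V(\cdot,z')$. Lemma~\ref{lem:root}(b) gives $\norm{B_zB_{\tilde z}}\le\norm V$. By (P3), for each $h$ the function $\gamma(z+h,z;z')=k_{B_hB_0}(z,z')$ is a polynomial in $(z,z')$. The growth assumption bounds its degree in each of $z$ and $z'$ by two. Let $\ell_h$ be its biquadratic part, and let $\gamma_2(z,\tilde z;z')$ be the part of $\gamma(z,\tilde z;z')$ of degree two in $z'$.

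For a finite set $\Lambda\subset\Z^3$, the block matrix $[B_zB_{\tilde z}]_{z,\tilde z\in\Lambda}$ is PSD-valued and has norm at most $|\Lambda|\,\norm V$. By~\eqref{eq:primed} and the growth assumption, Lemma~\ref{lem:inner} applies to it. Thus $\sum_{z,\tilde z\in\Lambda}\xi_z\xi_{\tilde z}\gamma_2(z,\tilde z;z')$ is a sum of squares of forms bilinear in $(z',\xi)$. Comparing coefficients of $\xi$, we obtain vectors $\varphi(z,z')$, linear in $z'\in\R^3$, with
\begin{equation}\label{eq:gram}
\ip{\varphi(z,z')}{\varphi(\tilde z,z')}=\gamma_2(z,\tilde z;z'),\qquad z,\tilde z\in\Lambda .
\end{equation}
Their norms do not depend on $\Lambda$. Letting $\Lambda$ increase to $\Z^3$ and passing to a limit of Gram matrices, we obtain one map $\varphi$ that satisfies~\eqref{eq:gram} on all of $\Z^3$. It meets the polynomial assumption of Lemma~\ref{lem:cov}, with $z'$ as the linear argument and with the forms $\ell_h$ defined above.

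Finally, $V^h:=(B_h-B_0)^2$ is PSD-valued of level $(j+1,0)$. Lemmas~\ref{lem:root}(a) and~\ref{lem:smooth} give $\norm{V^h}\le C_h\delta^{1/2}\norm V$. Its limit
\[
k_{V^h}(z,z')=k_V(z+h,z')+k_V(z,z')-2\gamma(z+h,z;z')
\]
has the required growth and has biquadratic part $2(\ell_0-\ell_h)$. By induction $\ell_0-\ell_h\in\Sigma$, and Lemma~\ref{lem:cov} gives $\ell_0\in\Sigma$.
\end{proof}

We apply Lemma~\ref{lem:outer} to $V=Q$. By~\eqref{eq:sigma} and~\eqref{eq:scales}, $[Q]\delta^{(n-1)/2}\to0$. The number $\ip P{\Sh_{z,z'}\Av^n(\Av')^{n'}Q}$ is the average over $(\alpha,s,s')$ of $\ip{P(\alpha)}{Q(\beta)}$, where
\[
\beta=(s,\ b+As+\delta z,\ s',\ b'+A's'+\delta'z').
\]
For fixed $(z,z')$ and large $\nu$, all these points lie in $\mathcal B$, and $K(\alpha,\beta)=F(\delta z,\delta'z')=\sigma F(z,z')$. Since $\eps/\sigma\to0$, inequality~\eqref{eq:fact} gives
\[
F\le k_Q\le(1+\eta)F\qquad\text{on }\Z^3\times\Z^3 .
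\]
Lemma~\ref{lem:outer} therefore applies, and the biquadratic part $\lim_{L\to\infty}L^{-4}k_Q(Lz,Lz')$ lies in $\Sigma$. It lies between $F$ and $(1+\eta)F$ on the lattice, and hence everywhere by homogeneity and continuity. This contradicts the choice of $\eta$. \qed

\section{Generalizations}\label{sec:gen}

\paragraph*{Inner approximations}
Robust optimization often uses sufficient conditions for feasibility, such as matrix sums of squares. The same limit applies to all of these.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, let $D$ be a set of coefficient vectors such that $M_c\succeq0$ on $Y$ for all $c\in D$. Suppose $D$ contains every $c$ with entries in $[-1,1]$ for which $M_c\succeq\eps I$ on $Y$. Then every semidefinite description of $D$ has size $\Omega(\eps^{-(m-9)/2})$ as $\eps\to0$.
\end{corollary}

\begin{proof}
Let $c_I$ be the coefficient vector of the constant matrix $I$. For $\eps\le\frac12$, the set $\{x:c/2+\eps c_I\in D\}$ contains all feasible points. Its elements satisfy $M_c\succeq-2\eps I$ on $Y$. It therefore gives a certificate with one box and $LBD\ge-2r\eps$, and Theorem~\ref{thm:main} applies.
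\end{proof}

\paragraph*{Smaller matrices}
For \texttt{BOX} with $d_y\ge5$ and $r\ge6$, the proof of Theorem~\ref{thm:main} can be run with $n=d_y-3$ and $n'=r-4$. Whenever $\theta>4$, it gives
\[
S(\eps)\ge C^{-1}\eps^{-(\theta-4)/2},\qquad\frac1\theta=\frac1{d_y-4}+\frac1{r-5}.
\]
This exponent tends to $(d_y-8)/2$ as $r\to\infty$. For $r=d_y$ it is $d_y/4-O(1)$.

\section{Future work}\label{sec:future}

Four questions remain open. First, we do not determine the additive constant in the exponent, and our bounds say nothing for $d_y\le8$. Second, for $r$ close to $d_y$ our exponent is only half that of the grid. Third, size counts matrix entries, so for a single dense block Theorem~\ref{thm:main} bounds the order only by $\Omega(\eps^{-(m-9)/4})$. Finally, generalized cuts escape the lower bound because they are nonconvex. It would be useful to know how much of this advantage survives when the work of the global solver on those cuts is counted.

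\appendix

\section{Review of standard tools}\label{app:review}

\paragraph*{Semidefinite duality}
Let $\mathcal F=\{p:W(p)\succeq0,\ E(p)=0\}$ be nonempty, and let $\ell$ be affine and nonnegative on $\mathcal F$. Then $\ell(p)=\ip{W(p)}Q+q$ on $\mathcal F$, for some block diagonal $Q\succeq0$ and some $q\ge0$. No constraint qualification is needed. Indeed, let $p_0$ be a relative interior point of $\mathcal F$. On the affine hull of $\mathcal F$, the range of $W(p)$ lies in the range of $W(p_0)$. After restriction to this hull and this range, $p_0$ is a Slater point, and strong duality with dual attainment applies.

\paragraph*{Selections}
A semialgebraic set-valued map with nonempty values has a semialgebraic, and hence Borel, selection~\cite[Chapter~6]{vdD}.

\paragraph*{Gram matrices and limits}
Every PSD kernel on a countable set is the Gram matrix of vectors in a Hilbert space. If a sequence of such kernels is bounded at each diagonal entry, a subsequence converges entrywise to a PSD kernel. For maps that are linear in a second argument, we apply this to the coordinate vectors of that argument and extend linearly. Polynomials of bounded degree that converge pointwise on $\Z^3$ converge coefficientwise.

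\section{Proofs}\label{app:proofs}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}\label{app:upper}

Let $x$ be feasible for~\eqref{lbp}. Each coefficient matrix of $M_c$ has spectral norm at most $r$.

For \texttt{BOX}, let $Y_d$ be a uniform grid of spacing $\Delta$ that includes the vertices of $Y$. Given $y\in Y$, round its coordinates independently to neighboring grid values, so that the result $\hat y$ has mean $y$. Then $0\preceq\mathbb E\,M_c(\hat y)=M_c(y)+\sum_i\operatorname{Var}(\hat y_i)M_{ii}$, where $M_{ii}$ is the coefficient of $y_i^2$.

For \texttt{BALL}, let $Y_d$ be a maximal $\Delta$-separated subset of the unit sphere, with $\Delta\le1$. Its convex hull contains $\rho Y$ for $\rho=1-\Delta^2/2$. Hence $0\preceq M_c(\rho y)=M_c(y)-(1-\rho)(M_c(y)-M_c(0))$.

In both cases $|Y_d|\le C\Delta^{-m}$ and $M_c\succeq-C\Delta^2I$ on $Y$, so $f(x)\ge-C\Delta^2$. Take $\Delta$ of order $\sqrt\eps$. \qed

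\subsection{Proof of Lemma~\ref{lem:fact}}

Choose $\rho\le\min\{\frac12,\frac\eta2\}$ with $1/\rho$ an integer. Write $X_j=\Gamma_j\times\Omega_j$ according to $x=(c,\omega)$. The feasible points in $X_j$ form a set $\mathcal K_j\times\Omega_j$ with $\mathcal K_j$ compact and semialgebraic. Cut each side of $\Omega_j$ into $1/\rho$ equal parts. Each resulting box has the form $\Omega'=(1-\rho)\omega_0+\rho\Omega_j$ with $\omega_0\in\Omega_j$.

Fix one box $\Gamma_j\times\Omega'$ with $\mathcal K_j\ne\emptyset$, and let
\[
D':=\{c\in\Gamma_j:(c,\omega_0)\in D_j\}\supset\mathcal K_j .
\]
This set has a description $(W,E)$ of size at most $\operatorname{size}(D_j)+2d_x$. Let $\omega=(1-\rho)\omega_0+\rho\omega_1$ with $\omega_1\in\Omega_j$, and let $c\in D'$ and $c_1\in\mathcal K_j$. By convexity, $((1-\rho)c+\rho c_1,\omega)\in X_j\cap D_j$. Since $f$ is linear in $c$,
\[
(1-\rho)f(c,\omega)+\rho f(c_1,\omega)\ge-\eps .
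\]
Put $\mu(\omega)=\min_{c_1\in\mathcal K_j}f(c_1,\omega)\ge0$. The affine function
\[
\ell_\omega(c):=f(c,\omega)+\frac{\rho\mu(\omega)+\eps}{1-\rho}
\]
is then nonnegative on $D'$. For $c\in\mathcal K_j$, it lies between $f(c,\omega)$ and $(1+\eta)f(c,\omega)+2\eps$.

For $c\in\mathcal K_j$, select auxiliary variables $\zeta(c)$ semialgebraically and put $P(c)=W(c,\zeta(c))\oplus1$. Duality and selection give a semialgebraic block diagonal $Q(\omega)\succeq0$ with $\ip{P(c)}{Q(\omega)}=\ell_\omega(c)$ on $\mathcal K_j\times\Omega'$.

These factors can be made bounded, one block at a time. The span of the ranges of all $P_i(c)$ is the range of a finite sum $\bar P=\sum_lP_i(c_l)$. Compress $Q_i(\omega)$ to this subspace, which preserves all inner products. Since $\ip{\bar P}{Q_i(\omega)}$ is bounded, so is the compressed $Q_i$. Then do the same with $P_i$ and $Q_i$ exchanged.

Make the boxes $\Gamma_j\times\Omega'$ half-open by deleting every upper endpoint other than $1$. They then partition $X$. Set the factors of each box to zero outside its half-open $c$-range and $\omega$-range, respectively, and take the direct sum over all boxes with $\mathcal K_j\neq\emptyset$. At each feasible point exactly one box contributes, and $\sum_iN_i^2\le\rho^{-d_x}(2d_x+1)S$. Finally, add to both factors a positive multiple of the identity, so small that the inner product grows by at most $\eps$. \qed

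\subsection{Proof of Lemma~\ref{lem:bal}}

Let $P,Q\succeq\vartheta I$ with $\vartheta>0$. For $H\succ0$, the function
\[
\mathbb E\tr(HPHP)+\mathbb E\tr(H^{-1}QH^{-1}Q)
\]
is at least $\vartheta^2(\norm H_F^2+\norm{H^{-1}}_F^2)$, so it has a minimizer $H=G^2$. Replace $P$ by $GPG$ and $Q$ by $G^{-1}QG^{-1}$. This preserves $k$ and makes $H=I$ a minimizer. Stationarity gives $\mathbb EP^2=\mathbb EQ^2=:Z$. Put $\tau=\tr Z=\norm P^2=\norm Q^2$. With independent arguments in $P$ and $Q$,
\[
\tau^2/N\le\tr Z^2=\mathbb E\tr(P^2Q^2)\le\mathbb E\bigl[\norm P_F\norm Q_F\tr(PQ)\bigr]\le\tau\norm k_{L^2}.
\]
The second inequality uses $P^2\preceq\norm P_FP$ and $Q^2\preceq\norm Q_FQ$. Hence $\tau\le N\norm k_{L^2}$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

Take the Fourier transform in $t$. At frequency $\lambda\in\R^3\setminus\{0\}$, the operator $\Av$ acts on each matrix entry by
\[
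\phi\ \longmapsto\ \Bigl(a\mapsto\frac12\int_{-1}^1e^{\mathrm is\,\lambda\cdot a}\phi(s)\,ds\Bigr),\qquad a\in[-1,1]^3 .
\]
Choose $l$ with $|\lambda_l|=\norm\lambda_\infty$. Extend the integration over $a_l$ to $\R$ and apply Plancherel's theorem. This bounds the squared operator norm by $\pi/(2\norm\lambda_\infty)$. The multiplier of $(\Sh-I)^q$ has modulus at most
\[
\min\{2,\norm\tau_1\norm\lambda_\infty\}^q\le2^q(\norm\tau_1\norm\lambda_\infty)^{i/2},
\]
because $i/2\le q$. At every such frequency, $(\Sh-I)^q\Av^i$ thus has norm at most $2^q(\pi\norm\tau_1/2)^{i/2}$. Plancherel's theorem in $t$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:root}}

For (a), put $D=U^{1/2}-V^{1/2}$ and $H=U^{1/2}+V^{1/2}$. Then $U-V=\frac12(DH+HD)$ and $H\succeq\pm D$. In an orthonormal eigenbasis of $D$ with eigenvalues $d_i$, we have $(U-V)_{ii}=d_iH_{ii}$ and $H_{ii}\ge|d_i|$. Hence $\norm{U-V}_F^2\ge\sum_id_i^4=\norm{D^2}_F^2$.

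For (b), we have pointwise
\[
\norm{B_1B_2^\top}_F^2=\tr(B_1^\top B_1B_2^\top B_2)\le\norm{B_1B_1^\top}_F\norm{B_2B_2^\top}_F .
\]
Integrate and apply the Cauchy--Schwarz inequality. \qed

\end{document}
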